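\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\MaxCut}{MaxCut}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\MTP}{\mathrm{MTP}_2}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{MaxCut for $\MTP$ Laws in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X\in\R^n$ have a multivariate totally positive ($\MTP$) density with respect to a product measure. Let $T_{ij}$ be the expected total variation distance of $(X_i,X_j)$ from independence, given the other coordinates. We show that
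\[
\sum_{i<j}T_{ij}\le Kn/2
\]
with an absolute constant $K$, and we prove the corresponding weighted MaxCut inequality. Up to the constant, this extends a theorem of Smirnov from bits to arbitrary discrete or continuous real coordinates. For every choice of nonnegative weights, we determine the optimal bound up to an absolute factor. As a consequence, correlation rounding for $\MTP$ laws works in total variation at rate $1/t$, whatever the size of the alphabet.
\end{abstract}

\maketitle

\section{Main results}\label{sec:main}

A random vector $X=(X_1,\dots,X_n)\in\R^n$ has an $\MTP$ law if it has a density $\mu$, with respect to a product of $\sigma$-finite Borel measures on $\R$, such that
\[
\mu(x\wedge y)\,\mu(x\vee y)\ge\mu(x)\,\mu(y)\qquad(x,y\in\R^n).
\]
We write $X_A=(X_k)_{k\in A}$ and $X_{-ij}=X_{[n]\setminus\{i,j\}}$. Weights $w_{ij}=w_{ji}$ are always nonnegative, and $W=\sum_{i<j}w_{ij}$. The largest weight of a cut, $\MaxCut(w)$, satisfies
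\begin{equation}\label{eq:cut}
2\MaxCut(w)-W=\max_{s\in\{-1,1\}^n}\Bigl(-\sum_{i<j}w_{ij}s_is_j\Bigr).
\end{equation}

Smirnov \cite{Smirnov} proved that every $\MTP$ law on $\{0,1\}^n$ satisfies
\begin{equation}\label{eq:smirnov}
\sum_{i<j}w_{ij}C_{ij}\le2\MaxCut(w)-W,
\qquad
C_{ij}=\E\bigl|\Cov(X_i,X_j\mid X_{-ij})\bigr|.
\end{equation}
For two bits, the covariance captures all of the dependence. For larger alphabets it does not, and we use total variation instead. Put $\|\alpha-\beta\|=\sup_E|\alpha(E)-\beta(E)|$ and
\[
D(U,V\mid Z)=\E\bigl\|\Law(U,V\mid Z)-\Law(U\mid Z)\otimes\Law(V\mid Z)\bigr\|,
\qquad
T_{ij}=D(X_i,X_j\mid X_{-ij}).
\]
On $\{0,1\}^n$ we have $T_{ij}=2C_{ij}$. Our bounds involve a multiplicative vertex cover number,
\[
\Gamma(w)=\min\Bigl\{\tfrac12\sum_ia_i^2:\ a_i\ge0,\ a_ia_j\ge w_{ij}\text{ for all }i<j\Bigr\}.
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, for every $n$, every $\MTP$ law on $\R^n$ and all nonnegative weights,
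\[
\sum_{i<j}w_{ij}T_{ij}\le K\,\Gamma(w)\le\frac{\pi K}{2}\bigl(2\MaxCut(w)-W\bigr).
\]
Conversely, for every $w$ there is an $\MTP$ law on $\{0,1\}^n$ with
\[
\sum_{i<j}w_{ij}T_{ij}\ge\frac{\Gamma(w)}{10}.
\]
\end{theorem}

No assumption is made on moments, smoothness or the number of values of a coordinate. Our proof gives a large $K$, which we have not computed. For unit weights, the choice $a_i=1$ yields
\begin{equation}\label{eq:unweighted}
\sum_{i<j}T_{ij}\le\frac{Kn}{2}.
\end{equation}

Rounding the coordinates to bits at fixed thresholds does not control $T_{ij}$. For example, let $X_1=X_2$ be uniform on $[2m]$ and let $X_3=\lceil X_1/2\rceil$. This law is $\MTP$ and $T_{12}=1/2$. Yet $\E\Cov(f(X_1),g(X_2)\mid X_3)\le1/(4m)$ for all nondecreasing $f,g$ with values in $[0,1]$. Total variation detects dependence at a location and a scale that vary with the revealed coordinates.

For covariances we have two further results with explicit constants. The first contains \eqref{eq:smirnov}.

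\begin{theorem}\label{thm:sharp}
Every $\MTP$ law on $[0,1]^n$ satisfies
\[
\sum_{i<j}w_{ij}C_{ij}\le\frac14\min\bigl\{\Gamma(w),\ 2\MaxCut(w)-W\bigr\}.
\]
\end{theorem}

Two equal fair bits give equality. By Theorem~\ref{thm:main}, the bound is within a factor $5$ of the optimum for every $w$. The second result needs less conditioning and takes the variances into account.

\begin{theorem}\label{thm:past}
Let $X\in\R^n$ have an $\MTP$ law with $0<\sigma_i^2=\Var X_i<\infty$. For $i<j$, put
\[
P_{ij}=\E\bigl|\Cov(X_i,X_j\mid X_{[j-1]\setminus\{i\}})\bigr|.
\]
Then $P_{ij}\ge C_{ij}$, and
\[
\sum_{i<j}w_{ij}\frac{P_{ij}}{\sigma_i\sigma_j}\le8\,\Gamma(w).
\]
\end{theorem}

The gap between $P$ and $C$ can be large. If $n/3$ independent fair bits are each listed three times, then $C=0$ while $\sum_{i<j}P_{ij}=n/12$. Reflecting a coordinate changes none of $T$, $C$ and $P$, so all three theorems also hold for signed $\MTP$ laws, that is, laws that become $\MTP$ after some reflections.

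The proof of \eqref{eq:smirnov} in \cite{Smirnov} measures Pauli observables on qubits. We prove Theorem~\ref{thm:main} by a different route. Total variation is bounded by Kendall's tau, which decreases on average under conditioning (\S\ref{sec:discord}). Kendall's tau is in turn bounded by a covariance of conditional ranks plus a bottleneck term (\S\ref{sec:ranks}). The rank covariances form a Gram matrix, which bounds their sum. Two bottlenecks at the same coordinate force a definite decrease of Kendall's tau, and random conditioning turns this into a differential inequality (\S\ref{sec:many}). The lower bound is proved in \S\ref{sec:lower}, and Theorems~\ref{thm:sharp} and~\ref{thm:past} in \S\ref{sec:cov}. In \S\ref{sec:rounding} we apply \eqref{eq:unweighted} to correlation rounding.

We use the following facts from \cite{KR80,FKG}. Products, marginals and conditionals of $\MTP$ densities are $\MTP$. The conditional law of some coordinates is stochastically increasing in the values of the others. Nondecreasing functions are nonnegatively correlated. Also, if each $f_k$ is nondecreasing with finitely many values, then $(X,f_1(X_1),\dots,f_n(X_n))$ is $\MTP$, because the graph of $f_k$ is a chain.

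\medskip
\noindent\textbf{Earlier work.}
A nondegenerate Gaussian law is $\MTP$ exactly when its precision matrix is an $M$-matrix \cite{KR83}. Its partial correlations then form a nonnegative matrix of norm less than one, and Theorem~\ref{thm:main} is a distribution-free counterpart of this fact. For bits, the upper bound by $\Gamma(w)$ already follows from \eqref{eq:smirnov} with weights $a_ia_j$. The Boolean case of Theorem~\ref{thm:sharp} is Smirnov's argument with one estimate tightened. Tracking a potential under random conditioning is the method of \cite{Montanari,BRS,RT}; see \cite{Eldan} for a continuous version for covariances. Conditional ranks and averaged conditional Kendall's tau are standard in statistics \cite{Bergsma,GOV}.

\section{Discordant pairs}\label{sec:discord}

A \emph{step law} is an $\MTP$ law on a bounded box whose Lebesgue density is positive and constant on each cell of a finite grid. This class is closed under marginalization, under conditioning on coordinates, and under restricting a coordinate to an interval.

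For a pair $(X,Y)$ with an independent copy $(X',Y')$, Kendall's tau is
\[
\tau(X,Y)=\E\bigl[\sgn(X-X')\sgn(Y-Y')\bigr].
\]
We write $\tau(X,Y\mid Z)$ for its value under the conditional law given $Z$.

\begin{lemma}\label{lem:approx}
The quantities $D(X,Y\mid Z)$ and $\E\tau(X,Y\mid Z)$ are Lipschitz functions of the joint law in total variation, with absolute constants. For every $\MTP$ law, the matrix $T$ is a limit of the corresponding matrices of step laws.
\end{lemma}

\begin{proof}
If $B$ is a bilinear map of norm at most one on $L^1$, then $f\mapsto B(f,f)/\|f\|_1$ is $3$-Lipschitz on nonnegative functions, as one sees by differentiating along a segment. Apply this to each slice $\{Z=z\}$ and integrate to get the first claim.

For the second, replace the reference measures by equivalent probability measures. Average the density over the cells of finer and finer finite grids that generate the Borel sets. The averages converge in $L^1$ by martingale convergence. An averaged law is obtained by choosing a cell and then randomizing each coordinate independently within its interval. It therefore has the same matrix $T$ as the vector of integer cell labels, and this vector is $\MTP$.

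Now pass each label independently through a Markov kernel proportional to $e^{-\lambda(x-y)^2}$. The result is a strictly positive $\MTP$ law on a finite grid, and it converges to the law of the labels as $\lambda\to\infty$. Adding independent uniform variables on $[0,1)$ gives a step law and leaves $T$ unchanged.
\end{proof}

All laws are step laws until the end of \S\ref{sec:many}. For positive densities or vectors, $\alpha\preceq\beta$ means that $\beta/\alpha$ is nondecreasing.

\begin{lemma}\label{lem:lr}
Let $\alpha\preceq\beta$ be laws on an interval, with distribution functions $F_\alpha,F_\beta$. Put $\delta=\|\alpha-\beta\|$ and $e=\iint\sgn(y'-y)\,\alpha(dy)\beta(dy')$. Then $\delta=\max(F_\alpha-F_\beta)$,
\[
F_\alpha-F_\beta\ge\delta\min(F,1-F)\quad\text{for }F\in\{F_\alpha,F_\beta\},
\qquad\text{and}\qquad
\delta\le e\le1-(1-\delta)^2.
\]
\end{lemma}

\begin{proof}
The difference $F_\alpha-F_\beta$ is a concave function of $F_\alpha$, and also of $F_\beta$. It vanishes at $0$ and $1$, and its maximum is $\delta$. This gives the first inequality, and also $e=2\int(F_\alpha-F_\beta)\,d\alpha\ge\delta$. Finally,
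\[
1-e=2\int F_\beta\,d\alpha\ge2\int_0^1(u-\delta)_+\,du=(1-\delta)^2.\qedhere
\]
\end{proof}

Let $\nu_x=\Law(Y\mid X=x)$. Then $\nu_x\preceq\nu_{x'}$ for $x\le x'$, and Lemma~\ref{lem:lr} gives
\begin{equation}\label{eq:tv-tau}
D(X,Y)\le\E\|\nu_X-\nu_{X'}\|\le\tau(X,Y)\le2\E\|\nu_X-\nu_{X'}\|.
\end{equation}

For signed measures $f,g$ on the plane, define the discordance form
\[
Q(f,g)=\iint\bigl(1-\sgn(x-x')\sgn(y-y')\bigr)\,f(dx,dy)\,g(dx',dy'),
\qquad Q(f)=Q(f,f).
\]
For a probability law, $Q=1-\tau$.

\begin{lemma}\label{lem:Q}
Let $\nu$ be a step law on the plane, and let $h$ be a real step function that is nondecreasing in both variables. Then $Q(h\nu)\ge0$.
\end{lemma}

\begin{proof}
With $\sgn0=0$, collapsing each cell of a common grid to a point does not change $Q$. So we treat $\nu$, $h$ and $f=h\nu$ as arrays with columns $x\in[a]$ and rows $y\in[b]$. Put
\[
\Phi_f(y)=\sum_{x',y'}f(x',y')\bigl(1+\sgn(y-y')\bigr),
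\qquad
\Psi_f(x)=\sum_{x',y'}f(x',y')\bigl(1+\sgn(x'-x)\bigr).
\]
We prove two statements about positive probability vectors $\gamma$ and $\rho$, by induction on $a+b$:
\begin{itemize}
\item[(i)] if $\gamma\preceq\nu(x,\cdot)$ for all $x$, then $Q(f)\ge\max(0,\gamma\cdot\Phi_f)^2$;
\item[(ii)] if $\nu(\cdot,y)\preceq\rho$ for all $y$, then $Q(f)\ge\min(0,\rho\cdot\Psi_f)^2$.
\end{itemize}
The normalized first column is an admissible $\gamma$, so (i) implies the lemma. Replacing $f(x,y)$ by $-f(-y,-x)$ preserves $Q$ and the hypotheses, and interchanges (i) and (ii).

We first describe the shape of $\Psi_f$. The mean of $h$ over column $x$, weighted by $\nu$, is nondecreasing in $x$. Hence the column sums $F(x)$ of $f$ are negative on an initial segment and nonnegative afterwards. Every tail sum of $F$ is therefore at least $\min(0,\sum f)$. Together with the symmetry, this gives
\begin{equation}\label{eq:shape1}
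\Psi_f\ge2\min\Bigl(0,\sum f\Bigr),\qquad\Phi_f\le2\max\Bigl(0,\sum f\Bigr).
\end{equation}
If $\Psi_f(x)<0$ and $x>1$, then $F(x)<0$, so $\Psi_f(x-1)=\Psi_f(x)+F(x)+F(x-1)<\Psi_f(x)$. Thus $\{\Psi_f<c\}$ is an initial segment for every $c\le0$. It follows that, for any positive probability vector $\rho$,
\begin{equation}\label{eq:shape2}
r\cdot\Psi_f\ge\Bigl(\sum r\Bigr)\min(0,\rho\cdot\Psi_f)
\qquad\text{if $r\ge0$ and $r/\rho$ is nondecreasing.}
\end{equation}
Indeed, let $c=\min(0,\rho\cdot\Psi_f)$, and let $\ell\ge0$ separate the values of $r/\rho$ on that segment from its other values. Then $r\cdot(\Psi_f-c)\ge\ell\,\rho\cdot(\Psi_f-c)\ge0$.

The symmetry changes the sign of the top left entry, so we may assume that $h(1,b)\ge0$. The top row $r=f(\cdot,b)$ is then nonnegative; let $m$ be its sum. If $b=1$, then $Q(f)=m^2$, $\Phi_f=m$ and $\Psi_f\ge0$, so (i) and (ii) hold.

Let $b>1$. Write $g$ for $f$ without its top row, and $M=\sum g$. Then
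\begin{equation}\label{eq:peel}
Q(f)=Q(g)+2\,r\cdot\Psi_g+m^2.
\end{equation}
Let $\rho_0$ be the normalized top row of $\nu$, and put $c=\min(0,\rho_0\cdot\Psi_g)$. By induction $Q(g)\ge c^2$, and by \eqref{eq:shape2} $r\cdot\Psi_g\ge mc$. Hence
\begin{equation}\label{eq:square}
Q(f)\ge(m+c)^2.
\end{equation}

\emph{Proof of} (ii). Since $r/\rho_0$ is nondecreasing, $\sum_{x,x'}\rho_0(x)r(x')\sgn(x'-x)\ge0$. Therefore $\rho_0\cdot\Psi_f\ge c+m$. As $\rho_0\preceq\rho$, \eqref{eq:shape2} gives $\rho\cdot\Psi_f\ge\min(0,m+c)$. Now use \eqref{eq:square}.

\emph{Proof of} (i). Let $\theta=\gamma(b)$, and let $\gamma'$ be $\gamma$ conditioned on $[b-1]$. Then
\[
\gamma\cdot\Phi_f=(1-\theta)\,\gamma'\cdot\Phi_g+\theta(2M+m).
\]
If $M\le0$, then \eqref{eq:shape1} gives $\Phi_g\le0$ and $c\ge2M$. So $\gamma\cdot\Phi_f\le|m+c|$, and \eqref{eq:square} applies.

If $M>0$, then $\Psi_g\ge0$. Put $\lambda=\theta/(1-\theta)$, and let $G$ be the vector of column sums of $g$. The hypothesis on $\gamma$ gives
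\[
r(x)=h(x,b)\nu(x,b)\ge\lambda h(x,b)\sum_{y<b}\nu(x,y)\ge\lambda G(x).
\]
Hence $r\cdot\Psi_g\ge\lambda\,G\cdot\Psi_g=\lambda M^2$. By \eqref{eq:peel} and induction,
\[
Q(f)\ge\max(0,\gamma'\cdot\Phi_g)^2+2\lambda M^2+m^2.
\]
The Cauchy--Schwarz inequality with the unit vector $\bigl(1-\theta,\sqrt{2\theta(1-\theta)},\theta\bigr)$ now yields $\gamma\cdot\Phi_f\le\sqrt{Q(f)}$.
\end{proof}

For a triple $(X_1,X_2,X_3)$, define
\[
\Delta_{12;3}=\tau(X_1,X_2)-\E\tau(X_1,X_2\mid X_3).
\]
Let $\nu_z$ now be the law of $(X_1,X_2)$ given $X_3=z$, and $\nu_I$ its law given $X_3\in I$. For $z<z'$, the ratio $\nu_{z'}/\nu_z$ is nondecreasing, so Lemma~\ref{lem:Q} applies to $\nu_{z'}-\nu_z$. By bilinearity,
\begin{equation}\label{eq:drop}
\Delta_{12;3}=\tfrac12\E Q(\nu_{X_3}-\nu_{X_3'})\ge0,
\end{equation}
where $X_3'$ is an independent copy of $X_3$. Next, partition the range of $X_3$ into intervals $I_k$ of probabilities $p_k>0$. Then
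\begin{equation}\label{eq:split}
\Delta_{12;3}=\sum_{k<l}p_kp_l\,Q(\nu_{I_k}-\nu_{I_l})+\sum_kp_k\,\Delta_{12;3}^{I_k},
\end{equation}
where $\Delta^{I_k}_{12;3}$ is computed given $X_3\in I_k$. Every term is nonnegative, for the same reason.

\section{Ranks and bottlenecks}\label{sec:ranks}

For a pair $(X,Y)$, let $F_x$ be the distribution function of $Y$ given $X=x$, and $G_y$ that of $X$ given $Y=y$. Put
\[
\kappa(X,Y)=-\E\bigl[(2G_Y(X)-1)(2F_X(Y)-1)\bigr].
\]
Let $\tilde X$ be a conditionally independent copy of $X$ given $Y$. We may replace $2G_Y(X)-1$ by $\sgn(X-\tilde X)$. Symmetrizing in $X$ and $\tilde X$ then gives
\begin{equation}\label{eq:kappa}
\kappa(X,Y)=\E\bigl|F_X(Y)-F_{\tilde X}(Y)\bigr|.
\end{equation}

\begin{lemma}\label{lem:gram}
For a step law on $\R^n$ and $a\in\R^n$,
\[
\sum_{i<j}a_ia_j\E\kappa(X_i,X_j\mid X_{-ij})\le\frac16\sum_ia_i^2.
\]
\end{lemma}

\begin{proof}
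Let $U_i$ be the conditional distribution function of $X_i$ given all other coordinates, evaluated at $X_i$. It is uniform on $[0,1]$, and
\[
0\le\E\Bigl(\sum_ia_i(2U_i-1)\Bigr)^2=\frac13\sum_ia_i^2-2\sum_{i<j}a_ia_j\E\kappa(X_i,X_j\mid X_{-ij}).\qedhere
\]
\end{proof}

The quantity $\kappa$ can be much smaller than $\tau$, for instance when the law is nearly uniform on two diagonal squares. We isolate this obstruction. Fix $\eps\in(0,1)$. A half-line $S$ is a \emph{bottleneck} for $(X,Y)$ if
\[
0<\PP(X\in S)\le\tfrac12
\qquad\text{and}\qquad
\PP(X\in S,\ \tilde X\notin S)\le\eps\,\PP(X\in S).
\]
Let $b^+(X,Y)$ be the supremum of $\PP(X\in S)$ over bottlenecks that are upper half-lines, and $b^-(X,Y)$ the same for lower half-lines. An empty supremum is zero.

\begin{lemma}\label{lem:dichotomy}
Every pair satisfies $\tau\le4(b^++b^-)+64\,\eps^{-2}\kappa$.
\end{lemma}

\begin{proof}
Let $\nu_x=\Law(Y\mid X=x)$, let $x_0$ be the median of $X$, and put
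\[
g_+(x)=\|\nu_x-\nu_{x_0}\|\,\one_{x>x_0},\qquad g_-(x)=\|\nu_x-\nu_{x_0}\|\,\one_{x<x_0}.
\]
By \eqref{eq:tv-tau}, $\tau\le4\E g_+(X)+4\E g_-(X)$. Lemma~\ref{lem:lr} shows that $\|\nu_x-\nu_{x'}\|$ increases with the interval $[x,x']$. Hence $g_+$ is nondecreasing and, by the triangle inequality, $|g_+(x)-g_+(x')|\le\|\nu_x-\nu_{x'}\|$.

The variable $F_X(Y)$ is uniform and independent of $X$. Let $E$ be the event that it lies in $[\eps/4,1-\eps/4]$. For $u\in(0,1)$, the half-line $S_u=\{g_+>u\}$ has probability at most $1/2$. Also, $\PP(X\in S_u,\,E^c)=\frac\eps2\PP(X\in S_u)$. Whether or not $S_u$ is a bottleneck, we get
\[
\PP(X\in S_u)\le b^++\frac2\eps\,\PP(X\in S_u,\ \tilde X\notin S_u,\ E).
\]
Integrate over $u$, and then use Lemma~\ref{lem:lr} and \eqref{eq:kappa}:
\[
\E g_+(X)\le b^++\frac2\eps\E\bigl[\|\nu_X-\nu_{\tilde X}\|\,\one_E\bigr]\le b^++\frac{8}{\eps^2}\,\kappa.
\]
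The same argument applies to $g_-$.
\end{proof}

To control bottlenecks, we first show that a coordinate cannot be almost perfectly tied to each of two others, given the third.

\begin{lemma}\label{lem:two}
Every triple $(X,Y,Z)$ satisfies
\[
\E\tau(X,Y\mid Z)+\E\tau(X,Z\mid Y)\le2-10^{-5}.
\]
\end{lemma}

\begin{proof}
After increasing piecewise linear changes of variable, $Y$ and $Z$ are uniform on $[0,1]$. Let $\phi$ be their joint density, and $\mu$ the density of the triple. Given $(X,Y,Z)$, draw independently
\[
(X',Y')\sim\Law(X,Y\mid Z),\qquad(X'',Z')\sim\Law(X,Z\mid Y).
\]
Then $(Y,Z,Y',Z')$ has density $\phi(y,z)\phi(y',z)\phi(y,z')$. Let $E=\{Y'>Y,\ Z'>Z\}$. Its probability is the mean of a product of two uniform variables, so $\PP(E)\ge\frac14-\frac1{12}=\frac16$.

We bound the odds ratio
\[
\Omega=\frac{\phi(Y,Z)\,\phi(Y',Z')}{\phi(Y',Z)\,\phi(Y,Z')}.
\]
For $y<s<y'$ and $\zeta<z$, we have $\phi(y,z)\phi(s,\zeta)\le\phi(y,\zeta)\phi(s,z)$. Integrate over $\zeta$ and $s$, using $\PP(Z<z\mid Y=s)\ge\PP(Z<z\mid Y=y')$. This gives
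\[
(y'-y)\,\phi(y,z)\,\PP(Z<z\mid Y=y')\le1.
\]
At $(y',z)=(Y',Z)$ the last factor is uniform. So $N=(Y'-Y)\phi(Y,Z)$ satisfies $\PP(N>24)\le1/24$. Moreover, integrating first over $z'$ and then over $y'$,
\[
\E\bigl[\Omega\,\one_{0<N\le24}\bigr]=\int\phi(y,z)^2\,\phi(y',z')\,\one_{0<y'-y\le24/\phi(y,z)}\le24.
\]
By Markov's inequality, $E'=E\cap\{\Omega\le576\}$ has probability at least $\frac16-\frac2{24}=\frac1{12}$.

Condition on a value of $(Y,Z,Y',Z')$ in $E'$. The variables $X,X',X''$ are then independent. Choose $t$ with $\PP(X>t)=\eta:=1/4608$. Integrating
\[
\mu(x',Y',Z)\,\mu(x'',Y,Z')\le\mu(x'\wedge x'',Y,Z)\,\mu(x'\vee x'',Y',Z')
\]
over $x',x''>t$ gives $\PP(X'>t)\,\PP(X''>t)\le2\Omega\eta\le1/4$. One of the two factors is at most $1/2$, so $\PP(X'<X)+\PP(X''<X)\ge\eta/2$. Removing the conditioning,
\begin{multline*}
2-\E\tau(X,Y\mid Z)-\E\tau(X,Z\mid Y)\\
=4\PP(X'<X,\,Y'>Y)+4\PP(X''<X,\,Z'>Z)\ge\frac\eta6.
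\end{multline*}
Since $\eta/6>10^{-5}$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:gain}
There is an absolute $\eps\in(0,1)$ such that, with bottlenecks defined by this $\eps$, every triple satisfies
\[
\Delta_{12;3}+\Delta_{13;2}+\Delta_{23;1}\ge\eps\,\min\bigl\{b^+(X_3,X_1),\ b^+(X_3,X_2)\bigr\}.
\]
The same inequality holds with $b^-$ in place of $b^+$.
\end{lemma}

\begin{proof}
Negating all coordinates interchanges $b^+$ and $b^-$, so we treat $b^+$. Suppose the claim fails. Then there is a sequence of triples, with $\eps\to0$, and upper bottlenecks $S_k$ for $(X_3,X_k)$, $k=1,2$, with the following properties. Regarded as events, and after possibly interchanging $X_1$ and $X_2$, they satisfy $S_2\subset S_1$. With $\theta_k=\PP(S_k)$,
\begin{equation}\label{eq:small}
\Delta_{12;3}+\Delta_{13;2}=o(\theta_2).
\end{equation}
For an event $E$, let $\nu^{ij}_E$ be the law of $(X_i,X_j)$ given $E$. Put $B=S_1^c$, so that $\PP(B)\ge1/2$. We show that the law given $B$ eventually violates Lemma~\ref{lem:two}.

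\emph{Step 1: separating $S_2$ from $B$.} The function $\pi_k=\PP(S_k\mid X_k)$ is nondecreasing, and the bottleneck condition reads $\E\pi_k(1-\pi_k)\le\eps\theta_k$. Thus $H_k=\{\pi_k>1/2\}$ is an upper half-line event for $X_k$, and
\begin{equation}\label{eq:close}
\PP(S_k\mathbin{\triangle}H_k)=\E\min(\pi_k,1-\pi_k)\le2\eps\theta_k.
\end{equation}
For $k=1,2$, this gives $\PP(H_k\mid B)=o(1)$. Stochastic monotonicity also gives $\PP(H_k\mid S_2)\ge\PP(H_k\mid S_k)=1-o(1)$. So, with probability $1-o(1)$, a sample conditioned on $S_2$ exceeds an independent sample conditioned on $B$ in all three coordinates. Hence
\begin{equation}\label{eq:cross}
Q(\nu^{ij}_B,\nu^{ij}_{S_2})=o(1)\qquad(i\ne j).
\end{equation}

\emph{Step 2: the pair $(X_1,X_2)$ on $B$.} Apply \eqref{eq:split} to the partition $B$, $S_1\setminus S_2$, $S_2$, omitting the middle part if it is null. We get $\Delta_{12;3}\ge\frac12\theta_2\,Q(\nu^{12}_B-\nu^{12}_{S_2})$. Expand the square and use \eqref{eq:small}, \eqref{eq:cross} and $Q(\nu^{12}_{S_2})\ge0$:
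\begin{equation}\label{eq:12}
Q(\nu^{12}_B)=o(1).
\end{equation}

\emph{Step 3: recognizing $B$ from $X_2$.} Let $\alpha=\nu^{12}_{H_1^c}$ and $\beta=\nu^{12}_{H_1}$. By \eqref{eq:close} and \eqref{eq:12}, $Q(\alpha)=o(1)$. Lemma~\ref{lem:Q} gives $Q(t\beta-\alpha)\ge0$ for every $t>0$, and therefore
\[
Q(\alpha,\beta)^2\le Q(\alpha)\,Q(\beta)=o(1).
\]
Here $Q(\alpha,\beta)$ is the number $1-e$ of Lemma~\ref{lem:lr} for the laws of $X_2$ given $H_1^c$ and given $H_1$. By that lemma, there is a lower half-line event $B'$ for $X_2$ with $\PP(B'\mid H_1^c)\to1$ and $\PP(B'\mid H_1)\to0$. Hence $\PP(B\mathbin{\triangle}B')=o(1)$. Since $\PP(B\cap H_2)=o(1)$, we may replace $B'$ by $B'\setminus H_2$ and so assume that $B'$ and $H_2$ are disjoint.

\emph{Step 4: the pair $(X_1,X_3)$ on $B'$.} Apply \eqref{eq:split} with $X_2$ as the conditioning variable:
\[
\Delta_{13;2}\ge\PP(B')\,\PP(H_2)\,Q(\nu^{13}_{B'}-\nu^{13}_{H_2}).
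\]
We have $\PP(H_2)\sim\theta_2$. The laws given $B'$ and $H_2$ are within $o(1)$ of the laws given $B$ and $S_2$, respectively. As in Step 2, we obtain
\begin{equation}\label{eq:13}
Q(\nu^{13}_{B'})=o(1).
\end{equation}

\emph{Step 5: the contradiction.} The last sum in \eqref{eq:split}, together with \eqref{eq:small}, shows that $\Delta^B_{12;3}$ and $\Delta^{B'}_{13;2}$ tend to zero. By \eqref{eq:12}, $\E\tau(X_1,X_2\mid X_3)\to1$ under the law given $B$. By \eqref{eq:13}, $\E\tau(X_1,X_3\mid X_2)\to1$ under the law given $B'$. Lemma~\ref{lem:approx} transfers the second limit to the law given $B$. This contradicts Lemma~\ref{lem:two}.
\end{proof}

\section{From triples to $n$ coordinates}\label{sec:many}

\begin{proof}[Proof of the first inequality in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:approx}, we may assume that $X$ has a step law. It suffices to bound $\sum_{i<j}a_ia_jT_{ij}$ by an absolute constant when $a_i\ge0$ and $\sum a_i^2=1$. Relabel the coordinates so that $a_1\le\dots\le a_n$, and take $\eps$ from Lemma~\ref{lem:gain}.

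Let $A\subset[n]$ be independent of $X$ and contain each index independently with probability $p$. Define the polynomial
\[
\Theta(p)=\sum_{i<j}a_ia_j\E\tau(X_i,X_j\mid X_{A\setminus\{i,j\}}).
\]
By \eqref{eq:tv-tau}, $\sum_{i<j}a_ia_jT_{ij}\le\Theta(1)$. Differentiating in the inclusion probability of each index,
\begin{equation}\label{eq:russo}
-\Theta'(p)=\sum_{i<j}\ \sum_{k\ne i,j}a_ia_j\E\Delta_{ij;k},
\end{equation}
where $\Delta_{ij;k}$ is computed given $X_{A\setminus\{i,j,k\}}$. All terms are nonnegative by \eqref{eq:drop}, so $\Theta$ is nonincreasing.

For $i<k$ both outside $A$, let $b^\pm_{ik}$ be $b^\pm(X_k,X_i)$ computed given $X_A$. Otherwise put $b^\pm_{ik}=0$. Set $s_k^\pm=\sum_{i<k}a_ib^\pm_{ik}$. A triple $i<j<k$ contributes three terms to \eqref{eq:russo}, each with coefficient at least $a_ia_j$. Apply Lemma~\ref{lem:gain} on the event that $i,j,k\notin A$. For either sign,
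\[
-\Theta'(p)\ge\eps\E\sum_{i<j<k}a_ia_j\,b^\pm_{ik}b^\pm_{jk}
=\frac\eps2\E\sum_k\Bigl((s_k^\pm)^2-\sum_{i<k}(a_ib^\pm_{ik})^2\Bigr).
\]
The inner sum is at most $a_ks_k^\pm\le\frac12\bigl(a_k^2+(s_k^\pm)^2\bigr)$. Therefore
\begin{equation}\label{eq:strong}
\E\sum_k(s_k^\pm)^2\le1+\frac4\eps\,|\Theta'(p)|.
\end{equation}

Next, apply Lemma~\ref{lem:gram} to $X_A$ and average over $A$. This gives
\begin{equation}\label{eq:weak}
p^2\sum_{i<j}a_ia_j\E\kappa(X_i,X_j\mid X_{A\setminus\{i,j\}})\le\frac p6.
\end{equation}

Finally, apply Lemma~\ref{lem:dichotomy}, given $X_A$, to every pair outside $A$. By \eqref{eq:weak}, \eqref{eq:strong} and the Cauchy--Schwarz inequality,
\[
(1-p)^2\,\Theta(p)\le4\E\sum_ka_k(s_k^++s_k^-)+\frac{64}{6p\eps^2}
\le8\sqrt{1+\frac4\eps|\Theta'(p)|}+\frac{11}{p\eps^2}.
\]
So there is an absolute $K_1\ge1$ such that
\[
\Theta\le K_1\bigl(1+\sqrt{|\Theta'|}\bigr)\qquad\text{on }[\tfrac14,\tfrac12].
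\]
If $\Theta(\frac12)\ge2K_1$, then $\Theta\ge2K_1$ on this interval, and hence $(1/\Theta)'\ge1/(4K_1^2)$ there. Integration gives $\Theta(\frac12)\le16K_1^2$. In either case $\Theta(1)\le16K_1^2$, and we can take $K=32K_1^2$.
\end{proof}

\section{From covers to cuts and ferromagnets}\label{sec:lower}

\begin{lemma}\label{lem:dual}
For every $w$ there is a symmetric matrix $R$ with nonnegative entries, zero diagonal and operator norm at most one, such that $\sum_{i<j}w_{ij}R_{ij}=\Gamma(w)$.
\end{lemma}

\begin{proof}
Discard the isolated vertices, whose rows of $R$ will be zero, and write $a_i=e^{t_i}$. Then $\Gamma(w)$ is the minimum of $\frac12\sum e^{2t_i}$ under the linear constraints $t_i+t_j\ge\log w_{ij}$, one for each positive weight. At a minimizer there are Lagrange multipliers $\lambda_{ij}=\lambda_{ji}\ge0$, vanishing unless $a_ia_j=w_{ij}$, with $\sum_j\lambda_{ij}=a_i^2$. Put $R_{ij}=\lambda_{ij}/(a_ia_j)$. Then $Ra=a$ with $a>0$, so $R$ has norm one by the Perron--Frobenius theorem. Also, $\sum_{i<j}w_{ij}R_{ij}=\sum_{i<j}\lambda_{ij}=\Gamma(w)$.
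\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:main}]
Take $R$ from Lemma~\ref{lem:dual}. As in \cite{GW}, let $S$ be the vector of signs of a centered Gaussian with covariance $I-R$. Then $-\E S_iS_j=\frac2\pi\arcsin R_{ij}\ge\frac2\pi R_{ij}$. By \eqref{eq:cut},
\[
\Gamma(w)\le\frac\pi2\bigl(2\MaxCut(w)-W\bigr).
\]

For the converse, put $J=\frac25R$. Let $s\in\{-1,1\}^n$ have law proportional to $\exp\bigl(\sum_{i<j}J_{ij}s_is_j\bigr)$, and let $X_i=(1+s_i)/2$. This law is $\MTP$.

We recall the mean-field bound on $\Sigma=\E ss^{\mathsf T}$; compare \cite{Griffiths}. For $k\ne i$,
\[
\Sigma_{ik}=\E\bigl[s_k\tanh\bigl((Js)_i\bigr)\bigr]\le(J\Sigma)_{ik},
\]
because $s_k$ and $(Js)_i-\tanh((Js)_i)$ are nondecreasing and centered. Thus $(I-J)\Sigma\le I$ entrywise. Multiplying by the nonnegative matrix $(I-J)^{-1}$, of norm at most $\frac53$, gives $\Sigma\le(I-J)^{-1}$ entrywise.

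Fix $i\ne j$. Put $r=R_{ij}$, $t=\tanh J_{ij}$, and
\[
h=\sum_{k\ne i,j}J_{ik}s_k,\qquad h'=\sum_{k\ne i,j}J_{jk}s_k.
\]
The rows of $R$ have Euclidean norm at most one, so $\E h^2$ and $\E h'^2$ are at most $\frac53\cdot\frac4{25}(1-r^2)$. Computing the determinant of the conditional $2\times2$ table,
\[
4\Cov(X_i,X_j\mid X_{-ij})=\frac{t}{\cosh^2h\,\cosh^2h'\,(1+t\tanh h\tanh h')^2}\ge t\,e^{-(1+t)(h^2+h'^2)}.
\]
We have $r\tanh\frac25\le t\le\frac25r$, and so $(1+t)(1-r^2)\le1+\frac25r-r^2\le\frac{26}{25}$. Jensen's inequality gives
\[
4C_{ij}\ge r\tanh\bigl(\tfrac25\bigr)\exp\bigl(-\tfrac8{15}\cdot\tfrac{26}{25}\bigr)\ge\frac r5.
\]
Hence $T_{ij}=2C_{ij}\ge R_{ij}/10$. Summing with the weights $w_{ij}$ completes the proof.
\end{proof}

\section{Covariances with explicit constants}\label{sec:cov}

Let $X$ be $\MTP$ with finite variances. Its conditional covariances are nonnegative, and
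\begin{equation}\label{eq:mono}
\E\Cov(X_i,X_j\mid X_{A'})\le\E\Cov(X_i,X_j\mid X_A)\qquad(A\subset A').
\end{equation}
Indeed, by the law of total covariance, the difference is the expected conditional covariance of $\E[X_i\mid X_{A'}]$ and $\E[X_j\mid X_{A'}]$ given $X_A$. Both are nondecreasing functions.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
First let $X\in\{0,1\}^n$, with probability mass function $\mu$. We use the random signs of \cite{Smirnov}, written in Fourier form:
\[
\PP(S=s)=2^{-n}\Bigl|\sum_x\sqrt{\mu(x)}\prod_k(\mathrm{i}s_k)^{x_k}\Bigr|^2,\qquad s\in\{-1,1\}^n.
\]
Let $\mu_{uv}$ denote $\PP(X_i=u,X_j=v\mid X_{-ij})$. Orthogonality of characters shows that this formula defines a probability law, and that
\[
-\E S_iS_j=2\E\bigl[\sqrt{\mu_{11}\mu_{00}}-\sqrt{\mu_{10}\mu_{01}}\bigr].
\]
The conditional covariance is $\mu_{11}\mu_{00}-\mu_{10}\mu_{01}\ge0$, and $\sqrt{\mu_{11}\mu_{00}}+\sqrt{\mu_{10}\mu_{01}}\le\frac12$. Hence $4C_{ij}\le-\E S_iS_j$. The two bounds follow from \eqref{eq:cut} and from $-\sum_{i<j}a_ia_jS_iS_j\le\frac12\sum a_i^2$.

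Now let $X\in[0,1]^n$. For $t\in[0,1]^n$, put $B^t_k=\one_{X_k>t_k}$. Apply \eqref{eq:mono} to the $\MTP$ vector $(X,B^t)$:
\[
C_{ij}(X)=\int\E\Cov(B^t_i,B^t_j\mid X_{-ij})\,dt\le\int C_{ij}(B^t)\,dt.
\]
The Boolean case applies to each $B^t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:past}]
The inequality $P_{ij}\ge C_{ij}$ is a case of \eqref{eq:mono}. Rescale so that every $\sigma_i=1$, and fix $a_i\ge0$. Let $A$ be independent of $X$ and contain each index independently with probability $\frac34$. Let $\mathcal F_j$ be generated by $A\cap[j]$ and $X_{A\cap[j]}$. Put
\begin{gather*}
L_j=\sum_{i\le j}a_iX_i,\qquad V_j=\E\Var(L_j\mid\mathcal F_j),\\
c_j=\Cov(L_{j-1},X_j\mid\mathcal F_{j-1}),\qquad v_j=\Var(X_j\mid\mathcal F_{j-1}),\qquad u_j=\E c_j.
\end{gather*}
If $j\notin A$, the conditional variance grows by $2a_jc_j+a_j^2v_j$. If $j\in A$, linear regression on $X_j$ shows that it falls on average by at least $c_j^2/v_j$, where $0/0=0$. Since $\E v_j\le1$, we have $\E[c_j^2/v_j]\ge u_j^2$. Therefore
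\[
0\le V_n\le\sum_j\Bigl(\tfrac14(2a_ju_j+a_j^2)-\tfrac34u_j^2\Bigr).
\]
In Euclidean norm, $3|u|^2\le2|a||u|+|a|^2$, so $|u|\le|a|$. By \eqref{eq:mono}, $u_j\ge\frac14\sum_{i<j}a_iP_{ij}$. Hence $\sum_{i<j}a_ia_jP_{ij}\le4|a|^2$. Taking a minimizer $a$ in the definition of $\Gamma(w)$ finishes the proof.
\end{proof}

\section{On correlation rounding over large alphabets}\label{sec:rounding}

For $0\le t\le n-2$, let $d_t(X)$ be the average of $D(X_i,X_j\mid X_J)$ over sets $J$ of size $t$ and distinct $i,j\notin J$. For arbitrary laws on an alphabet of size $q$, the entropy argument of Raghavendra and Tan \cite{RT} gives
\[
\min_{s\le t}d_s(X)=O\Bigl(\sqrt{\frac{\log q}{t+1}}\Bigr).
\]
For bits, Conjecture~A of Allen, O'Donnell and Zhou \cite{AO} predicted the rate $1/t$. Jain, Koehler and Risteski \cite{JKR} disproved it, and Smirnov \cite{Smirnov} established it for signed $\MTP$ laws on $\{0,1\}^n$.

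For general laws, the dependence on the alphabet cannot be removed. Attach an independent fair bit to each pair of indices, and let $X_i$ list the bits of the pairs containing $i$. Then $d_t(X)=1/2$ for all $t$. Under total positivity, the alphabet plays no role.

\begin{corollary}\label{cor:rounding}
Let $X\in\R^n$ have a signed $\MTP$ law. Then
\[
d_t(X)\le\frac{K}{t+1}\qquad(0\le t\le n-2).
\]
More generally, let $J$ and $I$ be uniformly random disjoint subsets of $[n]$, independent of $X$, of sizes $t$ and $k$. Then
\[
\E\Bigl\|\Law(X_I\mid X_J)-\bigotimes_{i\in I}\Law(X_i\mid X_J)\Bigr\|\le\binom k2\frac{K}{t+1}.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:unweighted} to a marginal on $t+2$ coordinates and divide by $\binom{t+2}2$. Averaging over these marginals gives the first bound.

For the second, list $I$ in random order as $i_1,\dots,i_k$. The distance from the product is at most
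\[
\sum_{m=2}^k\E\bigl\|\Law(X_{i_m}\mid X_J,X_{i_1},\dots,X_{i_{m-1}})-\Law(X_{i_m}\mid X_J)\bigr\|.
\]
Remove the variables $X_{i_l}$, $l<m$, one at a time, and use the identity
\[
D(U,V\mid Z)=\E\|\Law(U\mid V,Z)-\Law(U\mid Z)\|.
\]
This bounds the sum by $\sum_{l<m}d_{t+l-1}(X)$, and each of the $\binom k2$ terms is at most $K/(t+1)$.
\end{proof}

The rate $1/t$ is optimal. If $n=t+2$ is even and $X$ lists $n/2$ independent fair bits twice each, then $d_t(X)=1/(2(t+1))$.

\end{document}
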